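# A Short Proof of PAC-Learnability under General Class Noise Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jabbari, Holte, and Zilles showed that a generalization of Empirical Risk Minimization (ERM) learns every concept class of finite VC-dimension under a smooth and noise-distinctive class noise model. We derive this theorem from its hypotheses by one chain of three inequalities. The proof invokes no other result, needs no larger sample, and does not use the VC-dimension. It also shows that, under a smooth noise model, the generalized strategy succeeds whenever any learner does. Finally, we give a self-contained proof of the companion theorem on classical ERM.

## 1 Introduction

A learner facing class noise sees corrupted labels but has to approximate the uncorrupted target concept. For random classification noise, it suffices to minimize the number of disagreements with the sample [2]. For noise that depends on the instance, the target, and the distribution, this may fail. Jabbari, Holte, and Zilles [8] therefore study a strategy, going back to [7], that compares the sample with the *noisy version* of each candidate concept. Their main result [8, Theorem 6] states that this strategy learns every class of finite VC-dimension if the noise model is *noise-distinctive* and *smooth*.

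The proof in [8], the simplest one we are aware of, has three stages, each with its own sample size and share of the failure probability. It extracts a finite subclass by a covering result of Laird [9], applies smoothness, and selects a concept from the subclass. For the selection it refers to an argument based on Haussler's agnostic learning theorem [5].

We show that the first and third stages can be deleted, with nothing put in their place. On the single event that smoothness provides, the target has a better empirical score than every concept of large error. This kind of comparison is standard in the analysis of ERM (*e.g.*, [11, Lemma 4.2]), and the proof of [8, Theorem 4] ends with a similar step. Our observation is that here it is the entire proof.

The companion result on classical ERM [8, Theorem 4] has no smoothness hypothesis, so there uniform convergence must be proven. The usual route [14, 4] combines symmetrization, Sauer's lemma, an exponential tail bound, and a union bound. Adams and Nobel [1] avoid symmetrization but obtain no sample bound. We instead integrate a polynomial identity that Smolensky [12] used to prove Sauer's lemma. We know of no earlier use of the identity in this way.

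This paper contributes *(i)* a direct proof of the main theorem of [8], without its assumption on the VC-dimension; *(ii)* the consequence that the generalized strategy is universal for smooth noise models; and *(iii)* an elementary proof of the companion theorem. The proof of *(i)* is independent of the other two items.

## 2 Preliminaries

A *concept* is a function from an input space $\mathcal X$ to $\{0,1\}$, and a *concept class* $\mathcal C$ is a set of concepts. The class *shatters* a finite set if it realizes every labeling of that set. Its *VC-dimension* is the supremum of the sizes of the shattered sets. We write $\mathcal D_{\mathcal X}$ for the set of all distributions over $\mathcal X$, and $\mathcal D$ for an arbitrary subset of it. Given a target $c\in\mathcal C$ and a distribution $D$, the *error* of a concept $h$ is
$$\mathrm{err}(h)=\Pr_{x\sim D}[h(x)\ne c(x)].$$
As in [8], we disregard running time and assume that the sets and functions we work with are measurable.

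## 3 A framework for class noise

The definitions in this section and the next are those of [8], in shorter notation. They extend Valiant's PAC model [13].

**Definition 1.** A *noise model* is a map $\Phi:2^{\mathcal X}\times\mathcal D_{\mathcal X}\times\mathcal X\to[0,1]$. Given $c$ and $D$, a *noisy example* $(x,y)$ is obtained by drawing $x\sim D$ and then a label $y\in\{0,1\}$ that equals $1$ with probability $\Phi(c,D,x)$. A *sample* $\mathcal S$ consists of independent noisy examples $(x_1,y_1),\dots,(x_m,y_m)$.

**Definition 2.** $\mathcal C$ is *learnable w.r.t. $\Phi$ and $\mathcal D$* if some learner has the following property for all $c\in\mathcal C$, $D\in\mathcal D$, and $\epsilon,\delta\in(0,1/2)$. Given $\epsilon$, $\delta$, and a sample of size polynomial in $1/\epsilon$ and $1/\delta$, it returns with probability at least $1-\delta$ an $h\in\mathcal C$ with $\mathrm{err}(h)\le\epsilon$. The polynomial may not depend on $c$ or $D$.

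## 4 Minimum disagreement strategies

### 4.1 Comparing noisy concepts with noisy samples

The distance between the noisy versions of a concept $h$ and of the target $c$ is
$$L(h)=E_{x\sim D}\,\big|\Phi(h,D,x)-\Phi(c,D,x)\big|.$$
In particular, $L(c)=0$. The learner estimates $L(h)$ by the *score*
$$\widehat L(h)=\frac1m\sum_{i=1}^m\big|\Phi(h,D(\mathcal S),x_i)-\bar y(x_i)\big|.$$
Here $D(\mathcal S)$ is the empirical distribution of the instances, and $\bar y(x)$ is the average label of the examples in $\mathcal S$ with instance $x$. In [8], $L(h)$ and $\widehat L(h)$ are written $\mathrm{err}(\Phi(h),\Phi)$ and $\widehat{\mathrm{err}}(\Phi(h),\Phi,\mathcal S)$.

A *noisy minimum disagreement strategy* returns a concept of minimum score. For infinite $\mathcal C$, the convention of [8] also admits minimizing over a finite subclass that contains a good approximation of the target.

**Definition 3.** $\Phi$ is *noise-distinctive* w.r.t. $\mathcal C$ and $\mathcal D$ if there are polynomial functions $f:(0,1/2)\to(0,1/2)$ and $g:(0,1/2)\to(0,1)$ such that, for every target $c\in\mathcal C$, all $a,b\in\mathcal C$, all $D\in\mathcal D$, and all $\epsilon\in(0,1/2)$,
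$$\mathrm{err}(a)<f(\epsilon)\ \wedge\ \mathrm{err}(b)>\epsilon\quad\Longrightarrow\quad L(b)-L(a)\ge g(\epsilon).$$

A learner may always replace $\epsilon$ by $\min(\epsilon,1/4)$. In that range, $1/g(\epsilon)$ is bounded by a polynomial in $1/\epsilon$.

**Definition 4.** $\Phi$ is *smooth* w.r.t. $\mathcal C$ and $\mathcal D$ if there is an integer-valued function $M(\alpha,\delta)$, polynomial in $1/\alpha$ and $1/\delta$, with the following property. For all $\alpha,\delta\in(0,1/2)$, every target in $\mathcal C$, and every $D\in\mathcal D$, a sample of size at least $M(\alpha,\delta)$ satisfies, with probability at least $1-\delta$,
$$|L(h)-\widehat L(h)|<\alpha\quad\text{for all }h\in\mathcal C.\tag{1}$$

Theorem 6 of [8] is the case of the next theorem in which $\mathcal D=\mathcal D_{\mathcal X}$ and $\mathcal C$ has finite VC-dimension.

**Theorem 1.** *If $\Phi$ is noise-distinctive and smooth w.r.t. $\mathcal C$ and $\mathcal D$, then $\mathcal C$ is learnable w.r.t. $\Phi$ and $\mathcal D$ by a noisy minimum disagreement strategy. Any sample size $m\ge M(g(\epsilon)/2,\delta)$ suffices.*

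*Proof.* Let $\alpha=g(\epsilon)/2$. With probability at least $1-\delta$, the sample satisfies (1). In that case, all $a,b\in\mathcal C$ with $\mathrm{err}(a)<f(\epsilon)$ and $\mathrm{err}(b)>\epsilon$ satisfy
$$\widehat L(a)\;<\;L(a)+\alpha\;\le\;L(b)-\alpha\;<\;\widehat L(b).\tag{2}$$
The outer inequalities follow from (1), and the middle one is noise-distinctiveness. We may take $a=c$, so no concept of error greater than $\epsilon$ has minimum score. □

The chain (2) also covers minimization over any subclass that contains a concept of error below $f(\epsilon)$, even if the subclass depends on the sample.

Nor does it matter whether the minimum over $\mathcal C$ is attained. For $a=c$, (2) gives
$$\widehat L(c)<\alpha<\widehat L(b).\tag{3}$$
So, under (1), concepts of score below $\alpha$ exist, and all of them have error at most $\epsilon$. To obtain one by exact minimization, consider the $2^m$ labelings of $x_1,\dots,x_m$. For each labeling, fix a concept whose score under that labeling is below $\alpha$, or an arbitrary concept if there is none. Call the resulting finite subclass $\mathcal C'$. By (3), a minimizer over $\mathcal C'$ has error at most $\epsilon$ whenever (1) holds.

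For comparison, the sample size in [8] is the maximum of $M(g(\epsilon)/2,\delta/4)$ and two terms that depend on the VC-dimension. Theorem 1 shows that the first term alone is enough.

This completes the treatment of the main theorem. The next three propositions examine its hypotheses. First, noise-distinctiveness can be replaced by the weakest possible assumption, namely that learning is possible at all. The argument is Le Cam's two-point method [10].

**Proposition 1.** *Let $\Phi$ be smooth w.r.t. $\mathcal C$ and $\mathcal D$. If $\mathcal C$ is learnable w.r.t. $\Phi$ and $\mathcal D$, then it is learnable by a noisy minimum disagreement strategy.*

*Proof.* Suppose a learner achieves error at most $\epsilon/2$ with probability at least $3/4$ from $n\ge1$ examples, where $n$ is polynomial in $1/\epsilon$. Fix $c$, $D$, and $b\in\mathcal C$ with $\mathrm{err}(b)>\epsilon$. Run the learner once with target $c$ and once with target $b$, using the same instances and the same internal randomness. Generate the two labels of $x_i$ by comparing one uniform $u_i\in[0,1]$ with $\Phi(c,D,x_i)$ and with $\Phi(b,D,x_i)$. The two samples then differ with probability at most $nL(b)$.

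With probability at least $1/2$, both runs succeed. In that case their outputs differ by the triangle inequality, and hence so do their samples. Thus $L(b)\ge1/(2n)$. For $\alpha=1/(4n)$, (1) therefore implies (3), and $M(1/(4n),\delta)$ examples suffice. □

Second, finiteness of the VC-dimension follows from the other two hypotheses of [8]. Enumerating all labelings, as in the construction of $\mathcal C'$, and counting the resulting concepts is an idea of Benedek and Itai [3]; see also [6].

**Proposition 2.** *If $\Phi$ is noise-distinctive and smooth w.r.t. $\mathcal C$ and $\mathcal D_{\mathcal X}$, then $\mathcal C$ has finite VC-dimension.*

*Proof.* Let $\epsilon=\delta=1/4$ and $m=M(g(\epsilon)/2,\delta)$. Let $D$ be uniform on a shattered set of size $n$. Draw the target uniformly from $2^n$ concepts that realize all labelings of this set. A fixed concept has error at most $1/4$ with probability
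$$2^{-n}\sum_{i\le n/4}\binom ni\le2^{-n}\,2^{n/4}\sum_{i=0}^n\binom ni2^{-i}=\Big(\tfrac34\cdot2^{1/4}\Big)^n\le0.9^n.$$
The subclass $\mathcal C'$ depends only on the instances, so it is independent of the target. It has at most $2^m$ members, and with probability at least $3/4$ one of them has error at most $1/4$. Hence $3/4\le2^m\,0.9^n$, which bounds $n$. □

Third, smoothness is a hypothesis that every proof of the theorem must use.

**Proposition 3.** *There are a class $\mathcal C$ of two concepts and a noise model, noise-distinctive w.r.t. $\mathcal C$ and $\mathcal D_{\mathcal X}$, for which minimizing the score over $\mathcal C$ does not learn $\mathcal C$.*

*Proof.* Let $\mathcal X=[0,1]$, and let $\mathcal C$ consist of the constant concepts $c_0\equiv0$ and $c_1\equiv1$. The model $\Phi(h,D,x)=h(x)/4$ is noise-distinctive with $f(\epsilon)=\epsilon$ and $g(\epsilon)=1/4$. Let $D$ be uniform, let $c_1$ be the target, and let $p$ be the fraction of labels equal to $1$. Almost surely the instances are distinct, so $\widehat L(c_0)=p$ and $\widehat L(c_1)=1/4+p/2$. Since $E[p]=1/4$, we have $p<1/2$ with probability at least $1/2$, whatever the sample size. In that case the minimizer is $c_0$, which has error $1$. □

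### 4.2 Comparing concepts with noisy samples

Let $P$ be the distribution of a noisy example and $P_{\mathcal S}$ the empirical distribution of the examples in $\mathcal S$. With $\ell_h(x,y)=|h(x)-y|$, define
$$R(h)=\int\ell_h\,dP=E_{x\sim D}|h(x)-\Phi(c,D,x)|,\qquad\widehat R(h)=\int\ell_h\,dP_{\mathcal S}.$$
A *minimum disagreement strategy* returns a minimizer of $\widehat R$. One exists because $\widehat R$ takes only finitely many values.

**Definition 5.** $\Phi$ is *distinctive* w.r.t. $\mathcal C$ and $\mathcal D$ if Definition 3 holds with $R$ in place of $L$.

To reuse (2), we need the analogue of (1) for $R$. The measurability assumed in the next lemma is that the $k$-tuples on which $\mathcal C$ realizes a given label pattern form a measurable set. This holds, for example, for countable classes of measurable concepts and for linear separators.

**Lemma 1.** *Let $\mathcal C$ have VC-dimension $d<\infty$, let $k=d+1$, and let $\alpha>0$. With probability at least $1-k(4/\alpha)^k/\sqrt m$, every $h\in\mathcal C$ satisfies $|R(h)-\widehat R(h)|<\alpha$.*

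*Proof.* Consider any $k$-tuple $z=(z_1,\dots,z_k)$ of examples $z_j=(u_j,v_j)$. Since $k>d$, some pattern $p\in\{0,1\}^k$ is realized by no concept on $(u_1,\dots,u_k)$. Take the lexicographically first such pattern and put $\tau_j(z)=|1-p_j-v_j|\in\{0,1\}$. Every $h\in\mathcal C$ has $h(u_j)=1-p_j$ for some $j$, so
$$\prod_{j=1}^k\big(\ell_h(z_j)-\tau_j(z)\big)=0.$$
Writing $\tau_J=\prod_{j\in J}\tau_j$ and expanding, we obtain
$$\prod_{j=1}^k\ell_h(z_j)=\sum_{\emptyset\ne J\subseteq\{1,\dots,k\}}(-1)^{|J|+1}\,\tau_J(z)\prod_{j\notin J}\ell_h(z_j).$$

Integrate each variable against the signed measure $\mu=P_{\mathcal S}-P$. The left side becomes $(\widehat R(h)-R(h))^k$. In the term for $J$, integrate first over $z_{\min J}$, which occurs only in $\tau_J$. For the other $d$ variables, use $0\le\ell_h\le1$ and $|\mu|\le2Q$, where $Q=(P_{\mathcal S}+P)/2$. This gives
$$|\widehat R(h)-R(h)|^k\;\le\;W:=2^d\sum_{J\neq\emptyset}\int\Big|\int\tau_J(z)\,d\mu(z_{\min J})\Big|\,dQ^d,$$
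and $W$ does not depend on $h$.

It remains to bound $E[W]$. To draw from $Q$, toss a fair coin and take either a fresh example from $P$ or the member of $\mathcal S$ with a uniformly random index. Fix $J$, draw the $d$ outer variables in this way, and condition on the coins, the indices, and the $d$ examples obtained. Then $\tau_J$ is a fixed $\{0,1\}$-valued function $t$ of the remaining variable. At most $d$ members of $\mathcal S$ have been revealed, and the others are still independent with distribution $P$. In
$$\int t\,d\mu=\frac1m\sum_{i=1}^m\big(t(x_i,y_i)-E_P[t]\big),$$
the revealed members contribute at most $d/m$ in absolute value. The contribution of the others has mean $0$ and variance at most $1/m$. Hence
$$E\Big|\int t\,d\mu\Big|\le\frac dm+\frac1{\sqrt m}\le\frac k{\sqrt m}.$$
Summing over $J$ gives $E[W]\le k4^k/\sqrt m$. Markov's inequality, applied to the event $W\ge\alpha^k$, proves the claim. □

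**Theorem 2** ([8, Theorem 4])**.** *If $\mathcal C$ has finite VC-dimension $d$ and $\Phi$ is distinctive w.r.t. $\mathcal C$ and $\mathcal D_{\mathcal X}$, then $\mathcal C$ is learnable w.r.t. $\Phi$ and $\mathcal D_{\mathcal X}$ by a minimum disagreement strategy.*

*Proof.* Let $\alpha=g(\epsilon)/2$, $k=d+1$, and $m\ge k^2(4/\alpha)^{2k}/\delta^2$. By Lemma 1, with probability at least $1-\delta$, (1) holds with $R,\widehat R$ in place of $L,\widehat L$. Then so does (2), and taking $a=c$ shows that every minimizer of $\widehat R$ has error at most $\epsilon$. □

For each class, this sample size is polynomial in $1/\epsilon$ and $1/\delta$, as the theorem requires. Its degree grows with $d$, however, so it is much larger than the bound obtained from [5]. The gain is a short proof from first principles. Theorem 1 involves no such trade-off.

## 5 Conclusions

The main theorem of [8] needs neither a covering result nor agnostic learning. Noise-distinctiveness creates a gap between the target and all concepts of large error, and smoothness keeps every estimation error below half of that gap. Under smoothness, moreover, the noisy minimum disagreement strategy learns whatever can be learned. When applying the framework to a new noise model, the main question about this strategy is therefore whether the model is smooth.

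## References

1. T. Adams and A. Nobel. Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Annals of Probability*, 38:1345–1367, 2010.
2. D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2:343–370, 1988.
3. G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86:377–389, 1991.
4. L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
5. D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100:78–150, 1992.
6. M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In *COLT*, 2022.
7. S. Jabbari Arfaee. *PAC-Learning with Label Noise*. M.Sc. thesis, University of Alberta, 2011.
8. S. Jabbari, R. C. Holte, and S. Zilles. PAC-learning with general class noise models. In *KI*, 2012.
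9. P. Laird. *Learning from Good and Bad Data*. Kluwer Academic Publishers, 1988.
10. L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1:38–53, 1973.
11. S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.
12. R. Smolensky. Well-known bound for the VC-dimension made easy. *Computational Complexity*, 6:299–300, 1997.
13. L. Valiant. A theory of the learnable. In *STOC*, pages 436–445, 1984.
14. V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.
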